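# Greedy Approximation of a Step Function of Arbitrary Sign with a Waveform Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection step of the matching pursuit for a step function with $N$ steps and the waveform dictionary of a rectangular window. Rivero and Vellucci solved this problem when all steps have the same sign. We remove the sign condition. For any real or complex sequence we give a formula for the maximal correlation that contains theirs. We then determine, up to absolute constants and uniformly in $N$ and $\varepsilon$, the least number of atoms that capture a fraction $1-\varepsilon$ of the maximum for every sequence. The answer is different for real and for complex data. Finally, we compute the maximum to any precision in polynomial time, and to a fixed relative precision in nearly linear time.

## 1 Introduction

A sampled signal can be regarded as a step function, and the matching pursuit of Mallat and Zhang [2] expands it by repeatedly subtracting its best correlated atom. Rectangular windows suit signals with breaks, and modulating them also captures oscillations of limited duration. The price is a nonconvex maximization over position, scale and frequency at every iteration.

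Rivero and Vellucci [1] showed that, for steps of one sign, the maximum is attained by an unmodulated window consisting of whole steps. For mixed signs they solved the problem only after removing the modulations from the dictionary. Since residuals change sign, their result for the full dictionary covers only the first iteration.

The unmodulated problem is well understood. Bernholt, Eisenbrand and Hofmeister [3] solve its discrete form in linear time; see [4] for recent work. For time-frequency atoms, Mallat and Zhang [2] show that a discrete family of Gaussian atoms captures a fixed fraction of the maximum. Jacques and De Vleeschouwer [5] bound the discretization loss for twice differentiable dictionaries, which excludes the rectangular window. We know of no earlier solution of the mixed-sign problem of [1].

Two ideas in our upper bounds are standard. Grids whose mesh grows with the window length are used for scan statistics [6, 7], and Bernstein's inequality is used to control frequency grids in [8]. The main work here is to find the correct meshes for step functions and to prove that no other family of atoms does better.

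The results are stated in Section 1.1. Section 2 contains the lemmas and Section 3 proves the first two theorems. Section 4 treats computation, and Section 5 works out an example.

### 1.1 Main Results

Let $a_1,\dots,a_N\in\mathbb C$ be not all zero, and put
$$f=\sum_{j=1}^N a_j\mathbf 1_{[j-1,j)},\qquad G_{(t,\xi,u)}(s)=\frac1{\sqrt t}\operatorname{rect}\Big(\frac{s-u}{t}\Big)e^{2\pi i\xi s},$$
where $t>0$ and $\xi,u\in\mathbb R$. This is the setting of [1], translated by $1/2$. We call the intervals $[j-1,j)$ *cells*. Define
$$M(f)=\sup_\gamma|\langle f,G_\gamma\rangle|,\qquad W(f)=\max_{0\le p<r\le N}\frac{|a_{p+1}+\dots+a_r|}{\sqrt{r-p}}.$$
Theorem 1.1 of [1] states that $M(f)=W(f)$ for real $a_j$ of one sign. For an integer $q\ge1$, let
$$D_q(f)=\max_{0\le p<r\le qN}\ \max_{|\vartheta|\le\pi}\ \frac1{\sqrt{q(r-p)}}\Big|\sum_{j=p+1}^r a_{\lceil j/q\rceil}e^{-ij\vartheta}\Big|.$$

**Theorem 1.1.** *For every complex sequence, $M(f)$ is attained, and every maximizer has $1\le t\le N$ and $|\xi|\le\frac12+\frac2{\pi\sqrt t}$. Moreover,*
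$$\max\Big\{\frac2\pi,\ 1-\frac{10}{q^2}\Big\}D_q(f)\le M(f)\le D_q(f), \tag{1}$$
*so that $M(f)=\inf_qD_q(f)$. For $q=1$ both constants are best possible.*

*The equality $M(f)=D_1(f)$ holds if and only if $D_1(f)=W(f)$, and in that case every maximizer has $\xi=0$.*

For a sequence of one sign, the triangle inequality gives $D_1=W$, and we recover the theorem of [1].

That theorem reduces the dictionary to a finite list of atoms that does not depend on the data. Our principal result is the optimal reduction of this kind for arbitrary signs. For $\mathbb F=\mathbb R$ or $\mathbb C$, let $K_{\mathbb F}(N,\varepsilon)$ be the least size of a set $\Lambda$ of atoms such that
$$\max_{G\in\Lambda}|\langle f,G\rangle|\ge(1-\varepsilon)M(f)\qquad\text{for all }(a_j)\in\mathbb F^N. \tag{2}$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve only absolute constants.

**Theorem 1.2.** *There are absolute constants $N_0$ and $\varepsilon_0>0$ such that the following holds for $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$. If $\varepsilon\le N^{-1/2}$, then*
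$$K_{\mathbb R}(N,\varepsilon)\asymp\frac{N^{11/4}}{\varepsilon}+\frac{N^{9/4}}{\varepsilon^{3/2}},\qquad K_{\mathbb C}(N,\varepsilon)\asymp\frac{N^{5/2}}{\varepsilon^{3/2}}.$$
*If $\varepsilon\ge N^{-1/2}$, then*
$$K_{\mathbb R}(N,\varepsilon)\asymp K_{\mathbb C}(N,\varepsilon)\asymp\frac{N\log(2N\varepsilon^2)}{\varepsilon^{9/2}}.$$

The sets achieving these bounds are explicit. Letting $\varepsilon\to0$ shows that no finite list is exact for mixed signs. Nevertheless, the selection step is tractable, including at later iterations.

**Theorem 1.3.** *Let $0<\varepsilon\le1/16$.*

1. *An atom with $|\langle f,G\rangle|\ge(1-\varepsilon)M(f)$ can be found in $O(\varepsilon^{-9/2}N\log^2(N/\varepsilon))$ operations.*
2. *If the $a_j$ are Gaussian integers of at most $b$ bits, then $M(f)$ can be computed to within $2^{-b}$, together with an atom achieving that accuracy, in $N^3(b+\log 2N)^{O(1)}$ bit operations.*
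3. *Let $R^mf\neq0$ be a residual of the matching pursuit with the full waveform dictionary. An atom with $|\langle R^mf,G\rangle|\ge(1-\varepsilon)M(R^mf)$ can be found in a number of operations polynomial in $N$, $m$, $1/\varepsilon$ and $\|f\|/\|R^mf\|$.*

In parts 1 and 3, arithmetic operations, comparisons and evaluations of elementary functions have unit cost.

## 2 Preliminaries

Norms and inner products are those of the complex space $L^2(\mathbb R)$. We write $\operatorname{sinc}z=\sin z/z$.

### 2.1 The Waveform Dictionary and the Matching Pursuit

The matching pursuit starts from $R^0f=f$, selects an atom $G_m$, and sets
$$R^{m+1}f=R^mf-\langle R^mf,G_m\rangle G_m.$$
By orthogonality,
$$\|f\|^2=\sum_{k<m}|\langle R^kf,G_k\rangle|^2+\|R^mf\|^2. \tag{3}$$
If every selected atom achieves a fixed positive fraction of $M(R^mf)$, then $R^mf\to0$ [2].

We label an atom by $(x,y,\omega)$, where $[x,y]$ is its window and $\omega=2\pi\xi$. Throughout, $t=y-x$, and
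$$S(x,y,\omega)=\int_x^yf(s)e^{-i\omega s}\,ds,\qquad Q(x,y,\omega)=\frac{|S(x,y,\omega)|}{\sqrt t}.$$
Thus $M=\sup Q$, and in particular $|a_j|\le M$. For integers $0\le p<r\le N$,
$$|S(p,r,\omega)|=|\operatorname{sinc}(\omega/2)|\,\Big|\sum_{j=p+1}^ra_je^{-ij\omega}\Big|. \tag{4}$$

### 2.2 Useful Lemmas

The first lemma confines the search to a compact set.

**Lemma 2.1.** *Every atom satisfies*
$$Q\le M\sqrt t,\qquad |\omega|\,Q\le M\big(\pi+4/\sqrt t\big). \tag{5}$$
*The supremum $M$ is attained. Every maximizer has $0\le x<y\le N$, $t\ge1$ and $|\omega|\le\pi+4/\sqrt t$.*

*Proof.* The first inequality follows from $|f|\le M$, and the second is clear for $|\omega|\le\pi$. Otherwise choose $\omega^*\in[-\pi,\pi]$ congruent to $\omega$ modulo $2\pi$. By (4), the contribution of the whole cells in $[x,y]$ has modulus $|\omega^*/\omega|$ times its modulus at $\omega^*$. It is therefore at most $\pi M\sqrt t/|\omega|$. There are at most two partial cells, and each contributes at most $2M/|\omega|$. This proves (5).

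Intersecting a window with $[0,N]$ preserves $S$ and can only shorten the window. The remaining claims follow from (5) and compactness. ∎

The next lemma bounds the loss from rounding one parameter. It does not require a critical point, so it can be applied repeatedly.

**Lemma 2.2.** *Let $f$ be any function in $L^2(\mathbb R)$ with $M(f)=1$.*

*(a) If $\omega_-\le\omega\le\omega_+$, then replacing $\omega$ by one of $\omega_\pm$ decreases $Q$ by at most $t^2(\omega_+-\omega_-)^2/32$.*

*(b) If $x<y_-\le y\le y_+$, then replacing $y$ by one of $y_\pm$ decreases $Q$ by at most $E/\sqrt t$, where $E=\sqrt{y_+-y_-}$. If $f$ equals a constant $a$ on $(y_-,y_+)$, one may instead take*
$$E=\tfrac12|a\omega|(y-y_-)(y_+-y).$$
*The same holds for the left endpoint.*

*Proof.* Linear interpolation of a function $h$ between $s_-$ and $s_+$ has error at most $\frac12(s-s_-)(s_+-s)\sup|h''|$ at $s$.

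(a) The function $h(\omega)=e^{i\omega(x+y)/2}S(x,y,\omega)/\sqrt t$ is entire of exponential type at most $t/2$, and is bounded by $1$ on $\mathbb R$. Bernstein's inequality gives $|h''|\le t^2/4$, and the claim follows.

(b) Write $y=\lambda y_-+(1-\lambda)y_+$. Then $S(x,y,\omega)$ differs from
$$\lambda S(x,y_-,\omega)+(1-\lambda)S(x,y_+,\omega)$$
by at most $E$. For the first value of $E$ this follows from $M=1$, and for the second from $|\partial_y^2S|=|a\omega|$. By concavity of the square root, the displayed combination has modulus at most $\sqrt t\max_\pm Q(x,y_\pm,\omega)$. ∎

The last lemma constructs a step function with a prescribed maximizer and controls all of its near-maximizers.

**Lemma 2.3.** *There are absolute constants $B_0,C_0,T_0\ge1$ and $c_0,\varepsilon_1>0$ with the following property. Suppose that:*

- *$x_0,y_0$ have fractional parts in $[\frac14,\frac34]$, $T=y_0-x_0\ge T_0$, and $[x_0-T,y_0+T]\subset[0,N]$;*
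- *$\theta(s)=\omega_0s+\phi$, with $\omega_0\in[\frac12,1]$ and $\phi\in\mathbb R$;*
- *$A,B\in[B_0,c_0\sqrt T]$, and $\ell$ is an integer with $7\le\ell\le T/8$.*

*Then there is a step function $f$ with $M(f)=Q(x_0,y_0,\omega_0)=\sqrt T$ for which the following holds. If $0\le\varepsilon\le\varepsilon_1$, $C_0\varepsilon^2T\le\ell$ and $Q(x,y,\omega)\ge(1-\varepsilon)\sqrt T$, then*
$$\big||\omega|-\omega_0\big|\lesssim\sqrt\varepsilon/T,\qquad |x-x_0|,\ |y-y_0|\le\ell+1, \tag{6}$$
$$A\min\{1,|x-x_0|^2\}+B\min\{1,|y-y_0|^2\}\lesssim\varepsilon T. \tag{7}$$
*If $\tan\theta(x_0)=-2A$ and $\tan\theta(y_0)=2B$, then $f$ can be chosen real.*

*Proof.* We choose $B_0$ first, then a small auxiliary $\tau\in(0,\frac14)$, then $c_0\le1$, $\varepsilon_1$ and $T_0$, and finally $C_0$. The implied constants in the proof do not depend on these choices.

Put $\sigma=\operatorname{sinc}(\omega_0/2)$ and $v(s)=(s-\frac{x_0+y_0}2)/T$. Let $\nu=1$ when a real function is required, and $\nu=0$ otherwise. The midpoint of a cell is denoted by $\mu$.

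*Step 1: construction.* We take $f=f_0+f_1+f_2+f_3$, where each term is zero except as specified below, and write $g=fe^{-i\theta}$.

On each cell contained in $[x_0,y_0]$, let
$$f_0=\sigma^{-1}\big(e^{i\theta(\mu)}+\nu e^{-i\theta(\mu)}\big).$$
Then $|f_0|\le3$, and the integral of $f_0e^{-i\theta}$ over the cell is $1+\nu e^{-2i\theta(\mu)}$. Sums of $e^{2i\theta(\mu)}$ over consecutive cells are bounded, so
$$\int_Jf_0e^{-i\theta}=|J|+O(1)\quad\text{for every interval }J\subset[x_0,y_0]. \tag{8}$$
Integration by parts gives
$$\int_{x_0}^{y_0}f_0e^{-i\theta}v^k=\int_{x_0}^{y_0}v^k+O(1),\qquad k=0,1,2. \tag{9}$$

Let $f_1=(\frac12+iA)e^{i\theta(x_0)}$ on the cell of $x_0$, and $f_1=(\frac12-iB)e^{i\theta(y_0)}$ on the cell of $y_0$. We call these the *end cells*. The two tangent conditions make $f_1$ real.

Call a cell *marked* if it contains a point where $\theta\in\pi\mathbb Z$. On a marked cell $|\cos\theta|\ge\cos1>\frac12$, and any seven consecutive cells include a marked one. Put $h=c_0\sqrt{T/\ell}$. On the marked cells among the $\ell$ cells on either side of each end cell, let
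$$f_2=\begin{cases}h\operatorname{sgn}\cos\theta&\text{inside }[x_0,y_0],\\-h\operatorname{sgn}\cos\theta&\text{outside }[x_0,y_0].\end{cases}$$
Then $\|f_1+f_2\|\lesssim c_0\sqrt T$.

Finally, we choose a real $f_3$ so that
$$\int_{x_0}^{y_0}g=T,\qquad\operatorname{Im}\int_{x_0}^{y_0}vg=0. \tag{10}$$
Let $(\psi_1,\psi_2,\psi_3)=(\cos\theta,\sin\theta,v\sin\theta)$. The conditions (10) prescribe the three numbers $\int f_3\psi_k$. By (9) and Cauchy–Schwarz, the prescribed values are $O(c_0T)$.

Take $f_3=\sigma^{-1}\sum_k\lambda_k\psi_k(\mu)$ on the cells contained in $\{|v|\le\frac14\}$. The integral of $\psi_k$ over such a cell is $\sigma\psi_k(\mu)+O(1/T)$. By summation by parts, the system for the $\lambda_k$ has matrix
$$T\operatorname{diag}\big(\tfrac14,\tfrac14,\tfrac1{192}\big)+O(1).$$
For large $T$ it has a real solution with $\lambda_k=O(c_0)$. Hence
$$\|f-f_0\|\lesssim c_0\sqrt T,\qquad\|f\|\lesssim\sqrt T. \tag{11}$$

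*Step 2: rough localization.* We claim that, for small $c_0,\varepsilon_1$ and large $T_0$, the inequality $Q\ge(1-\varepsilon_1)\sqrt T$ implies
$$|x-x_0|,\ |y-y_0|\le\tau T,\qquad|\omega-\omega_0|\le\tau/T. \tag{12}$$
When $\nu=1$ we allow a change in the sign of $\omega$, which does not affect $Q$.

By (11), it suffices to prove the claim for $f_0$. Consider any sequence of data and atoms with $T\to\infty$ and $\liminf Q/\sqrt T\ge1$, where $Q$ and $S$ now refer to $f_0$. Let $r\le\min\{t,T\}$ be the number of cells contained in both $[x,y]$ and $[x_0,y_0]$. Since $|f_0|\le3$, we get successively $t\gtrsim T$, $|S|\gtrsim T$ and $r\gtrsim T$. Summing over these $r$ cells,
$$S=\frac{\operatorname{sinc}(\omega/2)}\sigma\Big(e^{i\phi}\sum_\mu e^{i(\omega_0-\omega)\mu}+\nu e^{-i\phi}\sum_\mu e^{-i(\omega_0+\omega)\mu}\Big)+O(1).$$

One of $\omega\pm\omega_0$ is at distance at least $\frac12$ from $2\pi\mathbb Z$. After the permitted change of sign, the second term is therefore bounded or absent. The first sum must then have modulus $\gtrsim T$, so $\omega=\omega_0+2\pi k+z/T$ with $k\in\mathbb Z$ and $z$ bounded. Consequently
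$$\frac Q{\sqrt T}=\frac{\omega_0}{|\omega_0+2\pi k|}\cdot\frac r{\sqrt{tT}}\cdot\Big|\operatorname{sinc}\frac{zr}{2T}\Big|+o(1).$$
Each factor is at most $1$, so each tends to $1$. Thus eventually $k=0$, while $r/t\to1$, $r/T\to1$ and $z\to0$. This proves the claim.

*Step 3: the endpoints.* Assume (12), and define
$$\Psi_+=\int_{y_0}^y\big(\tfrac12-\operatorname{Re}g\big),\qquad V_+=\Big|\int_{y_0}^y(1+|f|)\Big|.$$
Define $\Psi_-$ and $V_-$ in the same way with $\int_x^{x_0}$. We show that
$$V_\pm^2\le T\Psi_\pm/64. \tag{13}$$
The two sides are symmetric, so we treat the right one.

In the end cell,
$$\operatorname{Re}g(y_0+d)=\tfrac12\cos\omega_0d-B\sin\omega_0d.$$
Since $B\ge1$ and $|d|\le1$, this gives $\operatorname{sgn}(d)(\frac12-\operatorname{Re}g)\ge B|d|/4$. If $y=y_0+d$ lies in that cell, then
$$\Psi_+\ge Bd^2/8,\qquad V_+\le3B|d|. \tag{14}$$
So $V_+^2\le72B\Psi_+$, and (13) follows for large $T$.

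Otherwise, let $J$ be the part of the segment between $y_0$ and $y$ that lies outside the end cell. The end cell contributes at least $B/128$ to $\Psi_+$. On $J$ we have $f=f_2$ if $y>y_0$, and $f=f_0+f_2$ if $y<y_0$. In either case, (8) and the signs of $f_2$ show that $J$ contributes at least $\frac12|J|+\frac12\int_J|f_2|-O(1)$. We fix $B_0$ so that $B_0/256$ exceeds this last constant. Then
$$\Psi_+\ge\frac B{256}+\frac{|J|}2+\frac12\int_J|f_2|\gtrsim V_+. \tag{15}$$
Also $V_+\lesssim\sqrt\tau\,T$, by (11), (12) and Cauchy–Schwarz. So (13) holds for small $\tau$.

*Step 4: the peak.* Still assuming (12), put $\beta=T(\omega-\omega_0)$. By (10)–(12),
$$\int_x^yge^{-i\beta v}=T\big(1+O(\sqrt\tau)\big).$$
This integral has modulus $|S|$. Let $\alpha=O(\sqrt\tau)$ be its argument, and put $\chi=\alpha+\beta v$ and $\rho=|\alpha|+|\beta|$. Then $|S|=\operatorname{Re}\int_x^yge^{-i\chi}$, and $|\chi|\le\rho$ on both windows.

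On $[x_0,y_0]$, expand $e^{-i\chi}$ to second order. By (10), the linear term contributes nothing to the real part. Since
$$\int_{x_0}^{y_0}\chi^2=T(\alpha^2+\beta^2/12)\ge T\rho^2/13,$$
equations (9) and (11) give
$$\operatorname{Re}\int_{x_0}^{y_0}ge^{-i\chi}\le T-T\rho^2\Big(\frac1{26}-O(c_0+\rho)\Big)\le T-\frac{T\rho^2}{30}.$$
With $\Psi=\Psi_++\Psi_-$ and $V=V_++V_-$, adding the two end pieces yields
$$|S|\le\frac{T+t}2-\frac{T\rho^2}{30}-\Psi+\rho V.$$
Because $|t-T|\le V$, we have $\frac{T+t}2\le\sqrt{Tt}+\frac{V^2}{2T}$. Also $\rho V\le\frac{T\rho^2}{60}+\frac{15V^2}T$, and (13) gives $16V^2/T\le\Psi/2$. Therefore
$$|S|\le\sqrt{Tt}-\frac{T\rho^2}{60}-\frac\Psi2.$$

Together with Step 2 and (10), this proves $M=Q(x_0,y_0,\omega_0)=\sqrt T$. It also shows that $Q\ge(1-\varepsilon)\sqrt T$ forces $T\rho^2+\Psi\lesssim\varepsilon T$. This gives the frequency bound in (6), and (7) follows from (14) and (15).

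Finally, if $|y-y_0|>\ell+1$, then (15) gives
$$\Psi_+\ge\tfrac12h\lfloor\ell/7\rfloor\ge c_0\sqrt{T\ell}/28.$$
For large $C_0$ this is incompatible with $\Psi\lesssim\varepsilon T$ and $C_0\varepsilon^2T\le\ell$. The same argument applies to $x$. ∎

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1.1

Lemma 2.1 gives the existence and location of maximizers. Folding the window onto one cell, we obtain
$$S(x,y,\omega)=\int_0^1e^{-i\omega s}\sum_{j:\ x\le j-1+s<y}a_je^{-i\omega(j-1)}\,ds. \tag{16}$$
The inner sum runs over $n(s)$ consecutive indices, where $\int_0^1n\le t$. Hence
$$|S|\le D_1\int_0^1\sqrt{n}\le D_1\sqrt t,$$
and $M\le D_1$. For $\omega=0$, the same argument gives $Q\le W$. The dilate $q^{-1/2}f(\cdot/q)$ has the same value of $M$ as $f$, and its $D_1$ is $D_q(f)$. Thus $M\le D_q$.

Let $(p,r,\vartheta)$ attain $D_q$. By (4) for the dilate, the atom $(p/q,r/q,q\vartheta)$ has
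$$Q=\operatorname{sinc}(\vartheta/2)D_q\ge\tfrac2\pi D_q\ge\tfrac2\pi M.$$
For this atom, (5) gives $\sqrt t\ge2/\pi$ and then $q|\vartheta|\le3\pi^2/2<15$. So $\operatorname{sinc}(\vartheta/2)\ge1-\vartheta^2/24\ge1-10/q^2$, which proves (1).

If $D_1=W$, then $W\le M\le D_1$ gives $M=D_1$. Conversely, suppose $M=D_1$. At any maximizer the triangle inequality for the integral in (16) is an equality, so the integrand has constant argument where it is nonzero. The inner sum is a nonzero constant on some interval, which forces $\omega=0$. Hence $D_1=M=W$.

Sequences of one sign attain the upper constant in (1). For the lower constant take $a_j=(-1)^j$, so that $D_1=\sqrt N$. At a maximizer, $t\ge1$ and $|\omega|<8$, and (4) gives
$$\tfrac2\pi\sqrt N\le M\le2+|\operatorname{sinc}(\omega/2)|\min\big\{\sqrt N,\ |\cos(\omega/2)|^{-1}\big\}.$$
As $N\to\infty$ this forces $|\omega|\to\pi$, and then $M/D_1\to2/\pi$. ∎

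### 3.2 Proof of Theorem 1.2

Multiplying $\varepsilon$ by a constant changes the claimed bounds only by constant factors. For the upper bounds we may therefore allow a relative loss $O(\varepsilon)$. We assume $\varepsilon\le1/16$ and normalize $M=1$.

**Upper bound for complex sequences.** For each $T\in\{1,2,4,\dots\}$ with $T\le N$, put
$$\delta=\begin{cases}1/\lceil(\varepsilon^2T)^{-1/4}\rceil&\text{if }\varepsilon^2T\le1,\\ \varepsilon^2T&\text{if }\varepsilon^2T>1.\end{cases}$$
Note that $\sqrt\varepsilon/2\le\delta\le T/4$. Choose $\Delta\in(\sqrt\varepsilon/(2T),\sqrt\varepsilon/T]$ so that $2\pi/\Delta$ is a power of two. Let $\Lambda_T$ consist of the triples in $\delta\mathbb Z\times\delta\mathbb Z\times\Delta\mathbb Z$ with
$$-N\le x<y\le2N,\qquad T/2\le y-x\le3T,\qquad|\omega|\le8.$$
Then
$$|\Lambda_T|\lesssim\frac{NT}{\delta^2\Delta}\asymp N\varepsilon^{-3/2}\min\{T,\varepsilon^{-2}\}^{3/2}. \tag{17}$$

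Take a maximizer, and choose $T$ with $T\le t<2T$. Using Lemma 2.2, round $\omega$, then $x$, then $y$ to neighboring grid points. The first rounding loses at most $\varepsilon/8$ and leaves $|\omega|\le8$.

For each endpoint we may take $E=\varepsilon\sqrt T$. If $\varepsilon^2T>1$, this is $\sqrt\delta$. Otherwise $\mathbb Z\subset\delta\mathbb Z$, so the second value of $E$ applies, and it is at most $\delta^2\le\varepsilon\sqrt T$. The resulting atom lies in $\Lambda_T$, and the total loss is at most
$$\big(\tfrac18+1+\sqrt{4/3}\big)\varepsilon<3\varepsilon. \tag{18}$$
Summing (17) over $T$ proves both upper bounds for $K_{\mathbb C}$. It also proves the upper bound for $K_{\mathbb R}$ when $\varepsilon\ge N^{-1/2}$.

**Upper bound for real sequences when $\varepsilon\le N^{-1/2}$.** Keep the notation above. Since $|\omega|\le8$, the roundings change $\omega t$ by at most $2T\Delta+16\delta\le20\delta$. There are two cases for the maximizer.

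*Case 1: an endpoint is an integer, or $|\sin\omega t|\le\delta$.* An integer endpoint need not be moved. So the rounded atom has an integer endpoint or satisfies $|\sin\omega t|\le21\delta$.

There are $O(NT/\delta)$ windows with an integer endpoint. For any fixed window, the condition on the sine confines $\omega$ to $O(T)$ intervals of length $O(\delta/T)$. As $\Delta\le2\delta/T$, these contain $O(\delta/\Delta)$ grid frequencies. This case therefore needs $O(NT/(\delta\Delta))$ atoms.

*Case 2: neither endpoint is an integer, and $|\sin\omega t|>\delta$.* Write $S=e^{i\phi}\sqrt t$ at the maximizer. The function $\operatorname{Re}(e^{-i\phi}S)-\sqrt{y-x}$ is nonpositive and vanishes there. Differentiating in $x$ and $y$, and using that $f$ is real, we get
$$f(x)\cos(\omega x+\phi)=f(y)\cos(\omega y+\phi)=\frac1{2\sqrt t}.$$
Suppose $|f(y)|\le|f(x)|$; the opposite case is symmetric and doubles the count. Since $|\sin\omega t|\le|\cos(\omega x+\phi)|+|\cos(\omega y+\phi)|$, we obtain
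$$|f(y)|\,|\sin\omega t|\le T^{-1/2}. \tag{19}$$

Round $\omega$ and $x$ to $\omega'$ and $x'$ as before. Then $|\sin(\omega'(y-x'))|\le21|\sin\omega t|$. If $\omega'=0$, we round $y$ to $\frac14\mathbb Z$ with no loss.

Otherwise, let $y^*$ be a point of $x'+(\pi/\omega')\mathbb Z$ nearest to $y$, and put $d=|y-y^*|$. We have $|\sin(\omega'(y-x'))|\ge\frac2\pi|\omega'|d$, so (19) gives
$$|f(y)\omega'|\,d\lesssim T^{-1/2}.$$
Round $y$ to one of its neighbors $y_\pm$ in the nonuniform grid
$$\tfrac14\mathbb Z\ \cup\ \{y^*\pm k^2\varepsilon T:\ k=0,1,2,\dots\}.$$
If $k^2\varepsilon T\le d\le(k+1)^2\varepsilon T$, then
$$(y-y_-)(y_+-y)\le(d-k^2\varepsilon T)\big((k+1)^2\varepsilon T-d\big)\le3\varepsilon Td.$$
Lemma 2.2 thus applies with $E\lesssim\varepsilon\sqrt T$, and the loss is $O(\varepsilon)$.

We count the possible outcomes over all $f$. There are $O(N/\delta)$ choices of $x'$, $O(1/\Delta)$ choices of $\omega'$, and $O(T)$ choices of the cell of $y$. Given these, there are $O(1)$ choices of $y^*$, since the candidates are at least $\pi/8$ apart. The closed cell contains $O(1+(\varepsilon T)^{-1/2})$ points of the nonuniform grid.

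The number of atoms needed at scale $T$ in the two cases together is therefore at most a constant times
$$\frac{NT}{\delta\Delta}\big(1+(\varepsilon T)^{-1/2}\big)\asymp\frac{NT^{7/4}}\varepsilon+\frac{NT^{5/4}}{\varepsilon^{3/2}}.$$
Summing over $T\le N$ proves the upper bound.

**Lower bounds.** Let $\Lambda$ satisfy (2). For large $L\le N/10$, let $U_L$ be the set of triples $(x_0,y_0,\omega_0)$ with
$$x_0\in[N/5,2N/5],\qquad T=y_0-x_0\in[L,2L],\qquad\omega_0\in[\tfrac12,1],$$
and with the fractional parts of $x_0,y_0$ in $[\frac14,\frac34]$. Put $A=c_0\sqrt T$, and choose $\phi$ so that $\theta(x_0)=-\arctan2A$.

In the complex case, put $B=A$. In the real case, put
$$B=\tfrac12\tan\theta(y_0)=\tfrac12\tan(\omega_0T-\arctan2A),$$
and keep in $U_L$ only the triples with $B\in[B_0,2B_0]$. For each $(x_0,y_0)$, this keeps a proportion of the frequencies that is bounded below. In both cases $\operatorname{vol}U_L\gtrsim NL$.

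Lemma 2.3 assigns a step function to each triple in $U_L$, and $\Lambda$ contains a near-maximizer $(x,y,\omega)$ for it. So the boxes described by (6) and (7), centered at the points $(x,y,|\omega|)$, cover $U_L$. We compare volumes.

Suppose first that $N\varepsilon^2\le10$. Take $L=N/(10C_0)$ and $\ell=7$. By (6) both endpoint errors are at most $8$. Hence (6) and (7) bound the sides of each box, up to constants, as follows:

| | $x_0$ | $y_0$ | $\omega_0$ |
|---|---|---|---|
| complex | $\varepsilon^{1/2}N^{1/4}$ | $\varepsilon^{1/2}N^{1/4}$ | $\varepsilon^{1/2}/N$ |
| real | $\varepsilon^{1/2}N^{1/4}$ | $\min\{1,(\varepsilon N)^{1/2}\}$ | $\varepsilon^{1/2}/N$ |

Since $\operatorname{vol}U_L\gtrsim N^2$, it follows that
$$K_{\mathbb C}\gtrsim N^{5/2}\varepsilon^{-3/2},\qquad K_{\mathbb R}\gtrsim N^{11/4}\varepsilon^{-1}\max\{1,(\varepsilon N)^{-1/2}\}.$$
These are the required bounds, including in the range $1\le N\varepsilon^2\le10$.

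Now suppose that $N\varepsilon^2>10$. For each integer $k\ge0$ with $L=16^k\varepsilon^{-2}\le N/10$, take $\ell=\lceil7C_0\varepsilon^2L\rceil$. For small $\varepsilon_0$ we have $2\ell+2\le L/8$, so Lemma 2.3 applies. By (6), each box has volume
$$O\big((\varepsilon^2L)^2\sqrt\varepsilon/L\big)=O(\varepsilon^{9/2}L),$$
and the relevant atoms have length in $[L/2,3L]$. Thus $\Lambda$ contains $\gtrsim N\varepsilon^{-9/2}$ atoms with length in that interval. These intervals are disjoint for different $k$, and there are $\gtrsim\log(2N\varepsilon^2)$ of them. ∎

**Remark 3.1.** With $\varepsilon=0$, the construction gives a set of triples of positive volume, each of which is the only maximizer, up to the sign of $\omega$, for some real step function. Their frequencies are nonzero and both endpoints lie strictly inside cells. So for mixed signs, the optimal window need not consist of whole steps.

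## 4 Computational Approach

We now prove the three parts of Theorem 1.3.

*Proof of part 1.* We search the sets $\Lambda_T$ of Section 3.2, built with $\varepsilon/3$ in place of $\varepsilon$. Fix a window. As in (4), the contribution of its whole cells at all frequencies in $\Delta\mathbb Z$ is obtained from one fast Fourier transform of length $2\pi/\Delta>3T$. The partial cells cost $O(1)$ operations per frequency. The cost per atom is therefore $O(\log(N/\varepsilon))$. By (17), there are $O(\varepsilon^{-9/2}N\log2N)$ atoms. ∎

*Proof of part 2.* We use the following fact [9]. For a fixed number of variables, the real solvability of a system of integer polynomial inequalities can be decided in time polynomial in the number, degrees and bit sizes of the polynomials.

By Lemma 2.1, we may impose $y-x\ge1$ and search $O(N^3)$ boxes. In each box, $x$ and $y$ range over closed cells and $\omega$ ranges over an interval $[k/N,(k+1)/N]\subset[-8,8]$. Write
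$$S=F(y,\omega)-F(x,\omega),\qquad F(y,\omega)=\int_0^yf(s)e^{-i\omega s}\,ds.$$

On each of the $O(N^2)$ rectangles in $(y,\omega)$, the function $F$ agrees with an entire function. In affine coordinates taking the rectangle to $[0,1]^2$, this entire function is $O(N2^b)$ on the polydisc of radius $2$, because $\operatorname{Im}(\omega s)$ is bounded there. By Cauchy's estimates, a Taylor polynomial of degree $O(b+\log2N)$, with coefficients rounded to $O(b+\log2N)$ bits, approximates $F$ within $2^{-b-5}$. Each coefficient is a sum of at most $N$ elementary integrals, so all these polynomials can be computed within the stated time.

On each box we now have a polynomial $P$ with $|P-S|\le2^{-b-4}$. Bisection on $\lambda$ in the system
$$|P|^2\ge\lambda^2(y-x),\qquad y-x\ge1,\qquad(x,y,\omega)\in\text{box}$$
finds a feasible $\lambda$ within $2^{-b-4}$ of the largest one. The best box determines $M$ to the required accuracy.

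Keeping that $\lambda$ fixed, we bisect the coordinates to locate a solution. The function $Q$ is locally $O(N^22^b)$-Lipschitz for $t\ge\frac12$, so $O(b+\log2N)$ bisections give the required atom. ∎

*Proof of part 3.* Let $\Lambda^\infty$ be the union, over $T\in2^{\mathbb Z}$, of the triples in
$$\varepsilon^2T\mathbb Z\times\varepsilon^2T\mathbb Z\times(\sqrt\varepsilon/T)\mathbb Z$$
with $T/2\le y-x\le3T$. Put $R=R^mf$. Lemma 2.2 with the first value of $E$ applies to any function in $L^2$. Starting from an atom close enough to the supremum, the strict inequality (18) gives $G\in\Lambda^\infty$ with
$$|\langle R,G\rangle|\ge(1-3\varepsilon)M(R)\ge M(R)/2.$$

The residual is a known combination $\sum c_kH_k$ of $N+m$ atoms. By (3) and Cauchy–Schwarz,
$$\sum|c_k|\le Z:=(\sqrt N+\sqrt m)\|f\|.$$
Hence $\|R\|^2\le ZM(R)$, and for some $k$ we have $|\langle H_k,G\rangle|\ge\eta:=\|R\|^2/(2Z^2)$.

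The windows of $H_k$ and $G$ must meet. If $H_k$ has length $t_k$ and frequency $\omega_k$, then
$$\eta\le\frac{\min\{t,\ t_k,\ 2/|\omega-\omega_k|\}}{\sqrt{tt_k}}.$$
So $\eta^2\le t/t_k\le\eta^{-2}$ and $t|\omega-\omega_k|\le2\eta^{-2}$. For each $k$ these conditions leave $O(\log(2/\eta))$ scales, each with $O(\eta^{-2}\varepsilon^{-4})$ windows and $O(\eta^{-2}\varepsilon^{-1/2})$ frequencies.

We test all these candidates, at a cost of $O(N+m)$ operations each. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## 5 Illustration

The sequence $(1,-1)$ already shows that no algebraic formula such as $M=W$ can hold for mixed signs.

Move the jump to the origin. Atoms with $\omega=0$, or supported in one cell, have $Q\le1$. Consider a window $[-s_1,s_2]$ with $0<s_1,s_2\le1$, and let $\omega>0$. Put $z=\omega(s_1+s_2)/2$ and $w=\omega|s_1-s_2|/2$. Then $0\le w\le z$ and $\omega\ge z+w$, and direct integration gives
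$$Q^2=\frac{2\big[(1-\cos z)^2+2\cos z\,(1-\cos w)\big]}{z\omega}.$$

Let $H(z)=2(1-\cos z)^2/z^2$. If $\cos z\le0$, then $Q^2\le H(z)$. Otherwise
$$Q^2\le\frac{2\big[(1-\cos z)^2+w^2\cos z\big]}{z(z+w)}.$$
The right side is quasiconvex in $w$. It equals $H(z)$ at $w=0$ and is at most $1$ at $w=z$.

The full window with $\omega=z$ attains $H(z)$, and $H(2\pi/3)=81/(8\pi^2)>1$. Hence $M^2=\max H$. At the maximum $\tan(z/2)=z$, and
$$M=\frac{2\sqrt2\,z}{1+z^2}\approx1.025,\qquad|\xi|=\frac z{2\pi}\approx0.371.$$
If $M$ were algebraic, then $z$ and $e^{iz}=(1+iz)/(1-iz)$ would both be algebraic, contrary to Lindemann's theorem. So $M$ is transcendental.

## 6 Conclusions

The selection step for the rectangular waveform dictionary can be carried out without any sign condition. The closed form of [1] is the equality case of the sharp inequality (1). For general data no finite list of atoms is exact, and Theorem 1.2 gives the order of the smallest list at each accuracy.

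The lower bounds concern lists chosen before the data are seen. They do not restrict adaptive methods, as part 2 of Theorem 1.3 shows. We do not know whether the factor $N^3$ in that part is optimal.
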